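# One Hebbian Step and Homeostasis Give Random Projection and Cap the Optimal Locality-Sensitivity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection followed by a cap, in which the $k$ most excited of $n$ neurons fire, gives similar stimuli overlapping codes. When stimuli are correlated, it gives overlapping codes to unrelated stimuli as well. We prove that a minimal amount of learning corrects this. Each neuron applies Hebb's rule once, to one random stimulus, with a random strength and a matching gain. It then sets its threshold so as to normalize its mean activity.

We consider one feedforward layer with $n/k$ large, in which a stimulus reaches a neuron through at least a large multiple of $\ln(n/k)$ synapses on average. Our result holds for every stimulus distribution, outside a set of small probability, at stimuli whose neighborhoods are no narrower than a fixed resolution. Each neuron fires for at most about a $k/n$ fraction of these stimuli. At the same time, two of them at distance $r$ share at least about a $(k/n)^{1/(2c^2-1)}$ fraction of their caps, if their neighborhoods of probability $(k/n)^2$ have radius at least $cr$, with $c>1$.

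No code has a better exponent as a function of $c$. It is the exponent of optimal data-dependent hashing, previously obtained by recursive clustering. We derive it from a stronger law, an integral over all scales of the distribution, which gives smaller exponents when the neighborhood radius varies with the scale. The proof identifies Hebbian learning under homeostasis with stochastic localization.

## 1 Introduction

An animal never meets the same odor or the same face twice. Its brain must give similar codes to two views of one face and different codes to two faces, although any two faces are very much alike. Which differences matter depends on what the animal usually sees.

The fly's olfactory system suggests how to meet the first requirement. It projects a stimulus through random synapses to a large population, and inhibition silences all but the most excited cells. Dasgupta, Stevens and Navlakha [9] observed that this is a locality-sensitive hash. Papadimitriou and Vempala [17] made it the basic step of their theory of assemblies and quantified its effect. If $\delta=k/n$ is the fraction of neurons that fire, two stimuli with overlap $\alpha$ share about a fraction

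$$\delta^{\frac{1-\alpha}{1+\alpha}} \tag{1}$$

of their caps.

Formula (1) also shows that the second requirement is not met. Suppose that two views of one object have overlap $0.9$ and unrelated objects have overlap $0.8$. Then unrelated objects share a $\delta^{1/9}$ fraction of their caps, far above the chance level $\delta$. The best hashing algorithms [2] adapt to the data, and [17] records Andoni's remark that the fly's advantage does not extend to advanced hashing methods. But those algorithms repeatedly find dense clusters, recenter them and hash them again, which is hard to imagine in a layer of neurons.

We show that plasticity and homeostasis achieve the same exponent, for all but a small fraction of stimuli, with every neuron learning on its own. In the example, related stimuli then share at least about a $\delta^{1/3}$ fraction of their caps, and unrelated ones about $\delta$ on average.

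**The rule.** We start from the random bipartite graph of [17]. Each neuron fires once in the presence of one random stimulus, and its active synapses are multiplied by $1+\beta$. The value of $\beta$ is small and varies among neurons, and the neuron's gain is proportional to it. The neuron then adjusts its threshold so that its mean activity has a fixed value. From then on, stimuli are coded by the usual cap. No neuron is ever shown a pair of similar stimuli.

**The law.** Regard stimuli as unit vectors. Consider two typical stimuli at distance $r$, and let $R_a$ be the average radius of their neighborhoods of probability $\delta^a$. Theorem 1 says that they share at least a $\delta^\rho$ fraction of their caps as soon as $\rho\le1$ exceeds

$$\int_0^{1+\rho}\frac{r^2}{2R_a^2}\,da \tag{2}$$

by a fixed margin. The radii must be at least $r$ and at least a fixed resolution, and both $n/k$ and the mean synaptic input must be large enough. Meanwhile every neuron remains nearly as selective as possible.

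Distance is thus measured relative to the local spread of the stimuli. One population does this in crowded and in sparse regions at once, without being told where they are. If all the radii equal $cr$, then (2) gives the exponent $1/(2c^2-1)$, which is optimal (Theorem 10). If the larger neighborhoods are wider, it gives a smaller one. A slightly weaker bound holds when the second stimulus is an arbitrary corruption of the first.

**The proof.** In the Gaussian limit, a trained neuron's weights are a noisy observation of its training stimulus. With the homeostatic threshold, its potential on $x$ is exactly the log-likelihood ratio that this stimulus was $x$. We let the observation sharpen in continuous time, and steer its noise so that the potentials of two given stimuli rise together. The cost of steering bounds the probability of joint firing.

The efficiency of steering depends only on how far the posterior mean is from the two stimuli. A packing argument shows that no point of space is close to many stimuli. So the posterior mean stays far from typical stimuli, even under steering.

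### Related work

For hash families chosen independently of the data, the best exponent for Euclidean distance ratio $c$ is $1/c^2$ [16]. Andoni and Razenshteyn obtained $1/(2c^2-1)$ by adapting to the data [2] and proved a matching lower bound [3]; see also [1]. A simpler tree algorithm with a weaker exponent appears in [4].

These algorithms have guarantees for every query and isolate individual data points. Our theorem allows exceptional stimuli and concerns neighborhoods of probability down to $\delta^{1+\rho}$, so it does not replace them as a worst-case data structure. To our knowledge, the new points are the bound (2) and the attainment of the optimal exponent by one layer of independently trained neurons. Local volume growth also governs the padded partitions of [14], where the loss is linear in $r$. Our optimality statement is in terms of $c$; for sets with small overlaps, methods specific to sets can do better [7].

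Among neural models, Ryali et al. [19] showed experimentally that a local learning rule improves the fly's hash. Dasgupta and Tosh [10] draw weight vectors from a distribution supported on the data and prove approximation bounds on manifolds. Dabagia, Papadimitriou and Vempala [8] show that assemblies learn well-separated classes. Our training step resembles the one-shot plasticity observed in the hippocampus [5].

The proof uses Eldan's stochastic localization [12] in the form given by El Alaoui and Montanari [11], a packing argument going back to Rankin [18], and Lindeberg's replacement method (see [6]).

## 2 Model

A *stimulus* is a $k$-element subset of a finite set $U$ of input neurons. We identify it with its indicator vector divided by $\sqrt k$. Thus $\langle x,y\rangle$ is the fraction in which $x$ and $y$ overlap, and $|x-y|^2=2(1-\langle x,y\rangle)$. For $f\in\mathbb R^U$, write $f(x)=\sum_{j\in x}f_j$. Stimuli occur according to an arbitrary distribution $\mu$.

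The target area has $n$ neurons. Each synapse from $U$ to the area is present independently with probability $p\le1/2$ and has initial weight one. We use no recurrent synapses. Fix a *resolution* $\eta\in(0,1)$, and put

$$\delta=k/n,\qquad L=\ln(n/k),\qquad T=\lceil12L/\eta^2\rceil .$$

Each neuron is trained independently, as follows.

1. It draws $t$ uniformly from $\{1,\dots,T\}$. Its plasticity is $\beta=\sqrt{t(1-p)/(pk)}$ and its gain is $\lambda=\beta/(1-p)$.
2. *Hebbian step.* It is made to fire once, following a stimulus $X\sim\mu$. The weights of its synapses from $X$ are multiplied by $1+\beta$. Call the resulting weight vector $w$.
3. *Homeostasis.* Its *potential* on a stimulus $x$ is $V(x)=\lambda w(x)-\theta$, where the threshold $\theta$ is set so that

$$\sum_z\mu(z)\,e^{V(z)}=1. \tag{3}$$

After training, $\mathrm{cap}(x)$ is the set of $k$ neurons with the largest potentials on $x$, with ties broken arbitrarily.

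The graph, the multiplicative update and the cap are those of [17]. The training schedule, the variation in $\beta$, the gains and the thresholds are our additions. Section 6 shows that the thresholds can be estimated from samples.

Finally, for $a\ge0$, let

$$d_a(x)=\min\bigl\{s\ge0:\ \mu\{z:|z-x|\le s\}\ge\delta^a\bigr\}.$$

This is the radius of the neighborhood of $x$ of probability $\delta^a$. It is nonincreasing in $a$, and the open ball of radius $d_a(x)$ about $x$ has probability less than $\delta^a$.

## 3 The Overlap of Learned Projections

▶ **Theorem 1.** *For all $\varepsilon,\eta\in(0,1)$ there are $C,\kappa>0$ such that the following holds whenever $L\ge C$ and $pk\ge CL$. For every distribution $\mu$ there is a nonrandom set $\Gamma$ of* typical *stimuli, with $\mu(\Gamma)\ge1-\delta^\kappa$, that has these two properties.*

1. *(Selectivity.) With probability at least $1-e^{-k/2}$, every neuron $i$ satisfies*
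$$\mu\{x\in\Gamma:\ d_1(x)\ge\eta,\ i\in\mathrm{cap}(x)\}\le\delta^{1-\varepsilon}.$$

2. *(Overlap.) Let $x\in\Gamma$, let $y$ be any stimulus, and put $r=|x-y|$ and*
$$R_a=\begin{cases}\frac12\bigl(d_a(x)+d_a(y)\bigr)&\text{if }y\in\Gamma,\\ d_a(x)-r/\sqrt2&\text{otherwise.}\end{cases}$$
*Suppose that $\rho\in(0,1]$ satisfies*
$$R_{1+\rho}\ge\max\{r,\eta\}\qquad\text{and}\qquad\int_0^{1+\rho}\frac{r^2}{2R_a^2}\,da\le\rho-\varepsilon .$$
*Then, with probability at least $1-3\exp(-k\delta^\rho)$,*
$$|\mathrm{cap}(x)\cap\mathrm{cap}(y)|\ge k\delta^\rho .$$

The average neuron fires for a $\delta$ fraction of all stimuli, so part 1 is nearly the most one can ask. Summing it over the $k$ neurons of any cap shows that this cap meets the caps of the stimuli counted there in at most $k\delta^{1-\varepsilon}$ neurons, in expectation over $\mu$.

▶ **Corollary 2.** *In the setting of Theorem 1, let $c>1$ and suppose that*
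$$\rho=\frac1{2c^2-1}+2\varepsilon\le1 .$$
*The conclusion of part 2 holds for all $x,y\in\Gamma$ with $d_2(x),d_2(y)\ge\max\{c|x-y|,\eta\}$.*

**Proof.** The integral is at most $(1+\rho)/(2c^2)$, and $\rho-(1+\rho)/(2c^2)=2\varepsilon(1-1/(2c^2))\ge\varepsilon$. ◀

To compare this with (1), suppose that $x$ and $y$ have overlap $\alpha$. Suppose also that each has overlap above $\gamma<\alpha$ with less than a $\delta^2$ fraction of all stimuli, where $2(1-\gamma)\ge\eta^2$. We may take $c^2=(1-\gamma)/(1-\alpha)$, and the exponent is

$$\frac{1-\alpha}{1+\alpha-2\gamma}+2\varepsilon .$$

This is (1) with $\alpha$ replaced by $(\alpha-\gamma)/(1-\gamma)$. In effect, learning subtracts the background overlap, whose value may differ from one region to another.

The integral gives more when the radii vary. Suppose that they grow as in an $m$-dimensional family, so that $R_a\ge cr\,e^{(1+\rho-a)L/m}$ for $a\le1+\rho$. The integral is then at most $m/(4c^2L)$. Apart from a factor $\delta^\varepsilon$, the loss of overlap is $e^{-m/(4c^2)}$, in which the dimension has taken the place of $L$.

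Fix $\zeta=1/\lceil20/\varepsilon\rceil$. From now on, implied constants depend only on $\varepsilon$ and $\eta$, and $C$ is taken large enough. The theorem follows from an estimate for one neuron, which we prove in Sections 4 and 5.

▶ **Proposition 3.** *There is a set $\Gamma$ with $\mu(\Gamma)\ge1-\delta^{\zeta/2}$ such that a trained neuron satisfies the following.*

*(a) For every stimulus $x$, $\Pr\bigl(V(x)\ge(1+3\zeta)L\bigr)\le\delta/8$.*

*(b) Let $x,y,r,R_a$ be as in Theorem 1, and let $A\in[1,2]$ satisfy $R_A\ge\max\{r,\eta\}$. Put*
$$\ell=\int_0^A\Bigl(1-\frac{r^2}{2R_a^2}\Bigr)da .$$
*Then $\Pr\bigl(\min\{V(x),V(y)\}\ge(\ell-9\zeta)L\bigr)\ge16\,\delta^A$.*

**Proof of Theorem 1.** A binomial variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$. It is at least $k$ with probability at most $(eM/k)^k$.

For part 2, take $A=1+\rho$. Then $\ell\ge1+\varepsilon$, so $\ell-10\zeta\ge1+3\zeta$. By (b), except with probability $\exp(-k\delta^\rho)$, at least $k\delta^\rho$ neurons have potential at least $(1+3\zeta)L$ on both stimuli. By (a), except with probability $(e/8)^k\le e^{-k}$, fewer than $k$ neurons reach this potential on $x$. In that case all of them belong to $\mathrm{cap}(x)$. The same holds for $y$, which proves part 2.

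For part 1, let $x\in\Gamma$ have $d_1(x)\ge\eta$, and apply (b) with $y=x$ and $A=1$. Except with probability $e^{-k}$, at least $k$ neurons have potential at least $(1-10\zeta)L$ on $x$, and hence every neuron of $\mathrm{cap}(x)$ does. By Markov's inequality, the stimuli for which this fails have measure at most $\delta$, except with probability $e^{-k}/\delta\le e^{-k/2}$.

By (3), each neuron reaches potential $(1-10\zeta)L$ on a set of measure at most $\delta^{1-10\zeta}$. Finally, $\delta^{1-10\zeta}+\delta\le\delta^{1-\varepsilon}$. ◀

## 4 Bounding the Probability of Joint Firing

In this section the weights are Gaussian, stimuli are arbitrary unit vectors, and $\mu$ has finite support. Let $X\sim\mu$, let $B_t$ be an independent standard Brownian motion, and define

$$Y_t=tX+B_t,\qquad V_t(x)=\langle Y_t,x\rangle-\ln\sum_z\mu(z)e^{\langle Y_t,z\rangle}.$$

A *Gaussian neuron* has potential $V=V_t$, with $t$ uniform in $\{1,\dots,T\}$.

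All stimuli have the same norm. Hence the conditional law of $X$ given $(Y_s)_{s\le t}$ is $\mu(z)e^{V_t(z)}$. Its mean is

$$b_t=\sum_z\mu(z)e^{V_t(z)}z .$$

The process $W_t=Y_t-\int_0^tb_s\,ds$ is a continuous martingale in the filtration of $Y$, with the quadratic variation of $B$. It is therefore a standard Brownian motion, the innovation process [13]. The logarithm in the definition of $V_t$ has gradient $b_t$ and Laplacian $1-|b_t|^2$ as a function of $Y_t$. Itô's formula gives, for every unit vector $x$,

$$dV_t(x)=\langle x-b_t,dW_t\rangle-\tfrac12|x-b_t|^2\,dt,\qquad V_0(x)=0. \tag{4}$$

We need two geometric facts. The first says that no point is close to many stimuli. For a point $b$, let

$$N_a(b)=\bigl\{x\in\operatorname{supp}\mu:\ |x-b|<(1-\zeta)\,d_a(x)/\sqrt2\bigr\}.$$

▶ **Lemma 4** (Packing). *For all $a$ and $b$, $\mu(N_a(b))\le2\delta^a/\zeta$.*

**Proof.** Write $N=N_a(b)$ and $\nu=\mu(N)$. Call $x,z\in N$ *close* if $|x-z|<\max\{d_a(x),d_a(z)\}$. The close ordered pairs have $\mu\times\mu$ measure at most $2\nu\delta^a$. Every other pair satisfies

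$$|x-z|^2\ge\tfrac12\bigl(d_a(x)^2+d_a(z)^2\bigr)>(1+2\zeta)\bigl(|x-b|^2+|z-b|^2\bigr),$$

and so $\langle x-b,z-b\rangle<-2\zeta|x-b||z-b|$. In particular, neither vector is zero.

Let $e_x$ be the unit vector in direction $x-b$, chosen arbitrarily if $x=b$. Then

$$0\le\Bigl|\sum_{x\in N}\mu(x)e_x\Bigr|^2\le-2\zeta\nu^2+(1+2\zeta)\,2\nu\delta^a .$$

The bound follows. ◀

We can now define the typical stimuli. Let $\mathcal A=\{\zeta,2\zeta,\dots,2\}$. The set $\Gamma$ consists of those $x\in\operatorname{supp}\mu$ for which

$$\int_0^T\Pr\bigl(x\in N_a(b_t)\bigr)\,dt\le\delta^{a-\zeta}\qquad\text{for all }a\in\mathcal A. \tag{5}$$

By Lemma 4, the left side has $\mu$-average at most $2T\delta^a/\zeta$. Markov's inequality gives $1-\mu(\Gamma)\le4T\delta^\zeta/\zeta^2\le\delta^{\zeta/2}$.

The second fact provides a direction in which two potentials rise at the same rate.

▶ **Lemma 5** (Steering). *Let $|u|,|v|\le2$, $r=|u-v|$ and $S=|u|+|v|$, and assume $S>1.2\,r$. Put $e=u/|u|+v/|v|$ and $h=Se/|e|^2$. Then $S/2\le|h|\le4$, and*

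$$\langle u,h\rangle-\frac{|u|^2}2=\langle v,h\rangle-\frac{|v|^2}2=\Bigl(1-\frac{r^2}{S^2}\Bigr)\frac{|h|^2}2 .$$

**Proof.** Since $S>r$, both $u$ and $v$ are nonzero. The law of cosines gives $|e|^2=(S^2-r^2)/(|u||v|)>0$. Therefore

$$|h|^2=\frac{|u||v|}{1-r^2/S^2}\le16 .$$

Also $|h|=S/|e|\ge S/2$. Each of $u/|u|$ and $v/|v|$ has inner product $|e|^2/2$ with $e$, and hence inner product $S/2$ with $h$. All three expressions in the statement therefore equal $|u||v|/2$. ◀

▶ **Lemma 6.** *A Gaussian neuron satisfies $\Pr(V(x)\ge s)\le e^{-s}$ for all $x$ and $s$. Under the hypotheses of Proposition 3(b), it satisfies*

$$\Pr\bigl(\min\{V(x),V(y)\}\ge(\ell-8\zeta)L\bigr)\ge\delta^{A-2\zeta}.$$

**Proof.** By (4), $e^{V_t(x)}$ is the stochastic exponential of a martingale with bounded integrand. It has mean one, which gives the first claim. We prove the second in four steps.

*Step 1: a change of measure.* Let $u_t=x-b_t$, $v_t=y-b_t$ and $S_t=|u_t|+|v_t|$. Let $h_t$ be the vector of Lemma 5 when $S_t>1.2\,r$, and zero otherwise. Define the *cost*

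$$K_t=\frac12\int_0^t|h_s|^2\,ds .$$

Let $\tau$ be the first time at which $K_t=(A-3\zeta)L$. From time $\tau$ on, we set $h_t=0$.

Write $P$ for the law of $(Y_t)_{t\le T}$. Since $h$ is bounded and adapted, Girsanov's theorem gives a law $Q$ under which $\widetilde W_t=W_t-\int_0^th_s\,ds$ is a Brownian motion. Its density with respect to $P$, on the history up to time $t$, is

$$M_t=\exp\Bigl(K_t+\int_0^t\langle h_s,d\widetilde W_s\rangle\Bigr).$$

Equation (4) becomes

$$dV_t(x)=\langle u_t,d\widetilde W_t\rangle+\Bigl(\langle u_t,h_t\rangle-\tfrac12|u_t|^2\Bigr)dt, \tag{6}$$

and likewise for $y$ with $v_t$.

Let $\mathcal E$ be the event that the stochastic integrals of $h$, $u$ and $v$ against $\widetilde W$ all stay within $\pm L^{2/3}$ on $[0,T]$. Their quadratic variations are at most $16T=O(L)$. By Doob's inequality, $Q(\mathcal E)=1-O(L^{-1/3})$.

*Step 2: the posterior mean stays away.* Call a time $t\le T$ *blocked at level $a\in\mathcal A$* if $K_t\le(a-2\zeta)L$ and $N_a(b_t)$ contains a member of $\{x,y\}\cap\Gamma$. Call it *blocked* if this holds at some level.

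On $\mathcal E$, a time blocked at level $a$ has $M_t\le\delta^{-(a-2\zeta)}e^{L^{2/3}}$. This inequality and the condition on $N_a(b_t)$ are both determined by the history up to $t$. Hence

$$Q(\mathcal E,\ t\text{ blocked at level }a)\le\delta^{-(a-2\zeta)}e^{L^{2/3}}\sum_{z\in\{x,y\}\cap\Gamma}P\bigl(z\in N_a(b_t)\bigr).$$

Integrate over $t$, sum over $a$ and apply (5). The $Q$-expectation of the total blocked time, restricted to $\mathcal E$, is at most $(4/\zeta)\,\delta^\zeta e^{L^{2/3}}$. This tends to zero as $L$ grows.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and the total blocked time is at most one. Then $Q(\mathcal E')\ge1/2$.

*Step 3: both potentials rise.* Assume $\mathcal E'$, and let $t<\tau$ be an unblocked time in $[0,T]$. Let $a$ be the least member of $\mathcal A$ with $a\ge K_t/L+2\zeta$. Then $a\le K_t/L+3\zeta\le A$, and no member of $\{x,y\}\cap\Gamma$ lies in $N_a(b_t)$.

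If $y\in\Gamma$, this gives $S_t\ge\sqrt2(1-\zeta)R_a$. Otherwise it gives

$$S_t\ge2|u_t|-r\ge\sqrt2\bigl(R_a-\zeta d_a(x)\bigr),$$

where $d_a(x)=R_a+r/\sqrt2\le2R_a$. In both cases, since $R_a$ is nonincreasing,

$$S_t\ge\sqrt2\,(1-2\zeta)\,R_{K_t/L+3\zeta}\ge1.27\max\{r,\eta\}. \tag{7}$$

So steering is active at time $t$, and the cost grows at rate at least $S_t^2/8\ge\eta^2/5$. The total cost is less than $2L$. It follows that $\tau\le10L/\eta^2+1$, and $t^*=\lceil\tau\rceil$ lies in $\{1,\dots,T\}$.

At unblocked times before $\tau$, Lemma 5 shows that the drift in (6) is $(1-r^2/S_t^2)\,dK_t$. The other times before $t^*$ have total length at most two. During them the drift rate is at least $-2$, and the cost rate is at most $8$. Using (7) and substituting $a=K_t/L+3\zeta$, we obtain

$$V_{t^*}(x)\ge L\int_{3\zeta}^A\Bigl(1-\frac{r^2}{2(1-2\zeta)^2R_a^2}\Bigr)da-L^{2/3}-O(1).$$

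Here $r^2/(2R_a^2)\le1/2$ and $A\le2$. Also $(1-2\zeta)^{-2}\le1+4.7\zeta$, because $\zeta\le1/20$. The integral is therefore at least $\ell-7.7\zeta$. Hence $V_{t^*}(x)\ge(\ell-8\zeta)L$, and the same holds for $y$.

*Step 4: back to the original law.* On $\mathcal E'$ we have $M_T\le\delta^{-(A-3\zeta)}e^{L^{2/3}}$, so

$$P(\mathcal E')\ge\tfrac12\,\delta^{A-3\zeta}e^{-L^{2/3}}.$$

The neuron's parameter $t$ is independent of the path and equals $t^*$ with probability $1/T$. Finally, $P(\mathcal E')/T\ge\delta^{A-2\zeta}$. ◀

## 5 From Gaussian Weights to the Random Graph

The events in Lemma 6 are rare, and the threshold depends on the whole weight vector. We therefore need a comparison with multiplicative error.

▶ **Lemma 7.** *Let $V$ and $V'$ be the potentials of a Gaussian neuron and of a neuron trained as in Section 2, in either order. For all stimuli $x,y$ and all real $s$,*

$$\Pr\bigl(\min\{V'(x),V'(y)\}\ge s-\zeta L\bigr)\ge\delta^\zeta\Pr\bigl(\min\{V(x),V(y)\}\ge s\bigr)-\delta^3 .$$

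**Proof.** Condition on $t$ and $X$. For $f\in\mathbb R^U$, let

$$V^f(x)=f(x)-\ln\sum_z\mu(z)e^{f(z)} .$$

All stimuli have $k$ elements, so adding one constant to every $f_j$ leaves $V^f$ unchanged. The Gaussian neuron corresponds to $f=Y_t/\sqrt k$, and the trained neuron to $f_j=\lambda(w_j-p)$. Note that $\lambda\beta p=\lambda^2p(1-p)=t/k$. In both cases, then,

$$f_j=\frac tk\mathbf 1[j\in X]+\xi_j ,$$

with independent centered noise terms $\xi_j$. For the Gaussian neuron, $\xi_j\sim N(0,t/k)$. For the trained neuron, $\xi_j$ is a centered Bernoulli$(p)$ variable multiplied by $\lambda(1+\beta\mathbf 1[j\in X])$.

We have $\lambda=O(\sqrt{L/(pk)})$, which is small. The two variances differ by $O(\lambda t/k)$. For any fixed $C_1$, both kinds of noise satisfy $\mathsf E\,|\xi_j|^3e^{C_1|\xi_j|}=O(\lambda t/k)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put

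$$\varphi(v)=-3L\,\psi\Bigl(\frac{s-v}{\zeta L}\Bigr),\qquad F(f)=\exp\bigl(\varphi(V^f(x))+\varphi(V^f(y))\bigr).$$

The first three derivatives of $\varphi$ are $O(1)$. With $m(f)=\min\{V^f(x),V^f(y)\}$, we have

$$\mathbf 1[m(f)\ge s]\le F(f)\le\mathbf 1[m(f)\ge s-\zeta L]+\delta^3. \tag{8}$$

Let $\pi_j=\sum_{z\ni j}\mu(z)e^{V^f(z)}$, so that $\sum_j\pi_j=k$. Differentiation in $f_j$ gives $\partial_jV^f(x)=\mathbf 1[j\in x]-\pi_j$ and $\partial_j\pi_j=\pi_j(1-\pi_j)$. Consequently the first three derivatives of $F$ in $f_j$ are $O(H_j)$, where

$$H_j=\bigl(\mathbf 1[j\in x\cup y]+\pi_j\bigr)F,\qquad\sum_jH_j\le3kF .$$

Moreover, changing $f_j$ by $\Delta$ changes $H_j$ by a factor of at most $e^{O(|\Delta|)}$.

For $q\in[0,1]$, let each coordinate independently use Bernoulli noise with probability $q$, and Gaussian noise otherwise. Write $\mathsf E_q$ for the expectation. Then

$$\frac d{dq}\mathsf E_qF=\sum_j\Bigl(\mathsf E_q[F\mid j\text{ Bernoulli}]-\mathsf E_q[F\mid j\text{ Gaussian}]\Bigr).$$

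In the $j$th term, expand $F$ to second order about $\xi_j=0$. The constant and linear terms cancel. By the moment bounds above, the remainder is $O(\lambda t/k)\,\mathsf E_qH_j^0$, where $H_j^0$ is the value of $H_j$ at $\xi_j=0$.

Since $H_j^0$ is independent of $\xi_j$ and $H_j\ge H_j^0e^{-O(|\xi_j|)}$, we have $\mathsf E_qH_j^0=O(\mathsf E_qH_j)$. Summing over $j$ gives

$$\Bigl|\frac d{dq}\ln\mathsf E_qF\Bigr|=O(\lambda t)=O\Bigl(L\sqrt{L/(pk)}\Bigr)\le\zeta L .$$

So $\mathsf E_0F$ and $\mathsf E_1F$ are within a factor $\delta^{-\zeta}$ of each other. Apply (8) and average over $t$ and $X$. ◀

**Proof of Proposition 3.** Take $\Gamma$ from (5), and combine Lemmas 6 and 7. The probability in (a) is at most $\delta^{-\zeta}(\delta^{1+2\zeta}+\delta^3)\le\delta/8$. The probability in (b) is at least $\delta^{A-\zeta}-\delta^3\ge16\,\delta^A$. ◀

This completes the proof of Theorem 1.

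## 6 Other Ways to Learn, and a Limit

The single forced firing can be replaced by gradual learning. Let the stimuli be arbitrary unit vectors. Give a neuron real weights $w$ and potential $V(z)=\langle w,z\rangle-\theta$, and let homeostasis maintain (3) at all times. Starting from $w=0$, let the weights follow

$$dw=\mathsf E_{z\sim\mu}\bigl[e^{V(z)}z\bigr]\,dt+dW, \tag{9}$$

where $W$ is a standard Brownian motion. This is Hebb's rule with synaptic noise: each weight drifts by the mean product of presynaptic and postsynaptic activity.

▶ **Theorem 8** (Gradual learning). *Let $\mu$ be any finitely supported distribution on the unit sphere, in any dimension. Let each neuron independently follow (9) for a time chosen uniformly from $\{1,\dots,T\}$. Then the conclusions of Theorem 1 hold whenever $L\ge C$ and $k\ge CL$.*

**Proof.** The drift in (9) is Lipschitz in $w$, because its Jacobian is the covariance matrix of a distribution on unit vectors. So (9) has a unique solution in law. The process $Y$ of Section 4 is a solution, and hence these neurons are Gaussian neurons. Lemma 6 gives both estimates of Proposition 3, and the proof of Theorem 1 applies. ◀

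A neuron also does not need exact knowledge of its mean activity.

▶ **Proposition 9** (Sampled thresholds). *In the model of Section 2, let each neuron replace the mean in (3) by the mean over its own $M=\lceil16\,\delta^{-1-\varepsilon}\ln n\rceil$ independent samples from $\mu$. After removing a further set of measure at most $24\delta^{3\zeta}$ from $\Gamma$, part 2 of Theorem 1 holds for all $x,y\in\Gamma$. Part 1 holds with probability at least $1-e^{-k/2}-n^{-3}$.*

**Proof.** Write $\hat\theta$ and $\hat V$ for the new threshold and potential, and condition on the neuron's weights and gain. Since $\mathsf Ee^{\hat\theta}=e^\theta$, we have $\hat\theta\le\theta+\ln2$ with probability at least $1/2$. So Proposition 3(b) holds for $\hat V$ at level $(\ell-10\zeta)L$, with probability $8\delta^A$. This is enough for the proof of Theorem 1.

Let $q\in[\delta^{1+\varepsilon},1/2]$, and let $s$ be the largest number with $\mu\{z:\lambda w(z)\ge s\}\ge2q$. Except with probability $e^{-qM/4}\le n^{-4}$, more than $qM$ samples lie in this set. In that case $\hat\theta>s+\ln q$, and so

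$$\mu\{z:\hat V(z)\ge\ln(1/q)\}<2q. \tag{10}$$

With $q=\delta^{1+3\zeta}$, this shows that $\Pr(\hat V(x)\ge(1+3\zeta)L)$ has $\mu$-average at most $3\delta^{1+3\zeta}$. Hence Proposition 3(a) holds outside a set of measure $24\delta^{3\zeta}$. With $q=\delta^{1-10\zeta}$ and a union bound over the neurons, (10) replaces (3) in the proof of part 1. ◀

Finally, no learning rule or architecture improves the exponent of Corollary 2. The argument is the standard one from hypercontractivity [1, 3]. We include it to cover our setting, with its exceptional set.

▶ **Theorem 10** (Optimality). *Fix $c>1$ and $\varepsilon\in(0,1)$, and let $L$ and $k/L$ be large enough. There is a distribution $\mu$ with the following property. Let $\Phi$ be any map from stimuli to sets of $k$ neurons. Let $\mu(\Gamma)\ge0.9$, and suppose that $\mu\{x\in\Gamma:i\in\Phi(x)\}\le\delta^{1-\varepsilon}$ for every neuron $i$. Then some $x,y\in\Gamma$ satisfy*

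$$d_2(x),d_2(y)\ge\max\{c|x-y|,\tfrac12\}\qquad\text{and}\qquad|\Phi(x)\cap\Phi(y)|\le k\,\delta^{\frac1{2c^2-1}-2\varepsilon}.$$

**Proof.** Let $U$ consist of $k$ disjoint pairs, and let $\mu$ choose one member of each pair uniformly. This identifies stimuli with points of $\{0,1\}^k$. By Hoeffding's inequality, $d_2(x)\ge1-o(1)$ for all $x$ as $k/L$ grows.

Choose $c'>c$ such that $\rho'=1/(2c'^2-1)$ is at least $1/(2c^2-1)-\varepsilon/2$. Let $q=1-1/c'^2$. Draw $X\sim\mu$, and obtain $X'$ by flipping each bit independently with probability $(1-q)/2$. Then $|X-X'|$ is concentrated at $1/c'$. With probability at least $1/2$, both stimuli lie in $\Gamma$ and satisfy the distance condition.

The small-set expansion theorem [15, Chapter 9] states that $\Pr(X,X'\in E)\le\mu(E)^{2/(1+q)}$ for every $E\subseteq\{0,1\}^k$. Here $2/(1+q)=1+\rho'$. Apply it to the sets $E_i=\{x\in\Gamma:i\in\Phi(x)\}$, whose measures sum to at most $k$. This gives

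$$\mathsf E\bigl[\,|\Phi(X)\cap\Phi(X')|\,\mathbf 1[X,X'\in\Gamma]\,\bigr]\le\sum_i\mu(E_i)^{1+\rho'}\le k\,\delta^{(1-\varepsilon)\rho'} .$$

So some pair in $\Gamma$ that satisfies the distance condition has intersection at most $2k\delta^{(1-\varepsilon)\rho'}$. For large $L$, this is within the stated bound. ◀

## 7 Discussion and open questions

Random projection and cap preserves overlap. With one Hebbian step and a homeostatic threshold, it preserves overlap relative to what is usual near the stimulus, with the best possible exponent in $c$. The threshold does the work of the recentering steps in data-dependent hashing, because its gradient with respect to the weights is the center of the stimuli that the neuron prefers.

Our results are asymptotic and concern the first, feedforward step of assembly formation. Several questions remain.

1. **Recurrence.** Does the law survive the later rounds of assembly projection, when recurrent synapses take part and plasticity stays on?
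2. **Competition during learning.** Our neurons learn independently. Does the law hold if the cap itself decides which neurons receive the Hebbian update?
3. **Finite collections.** Can a one-step rule attain the exponent $1/(2c^2-1)$ using only neighborhoods of probability $\delta$, in place of $\delta^{1+\rho}$? This matters when each neuron responds to only a few stored stimuli.
4. **Varying radii.** The integral (2) is optimal when $R_a$ is constant. What is the best law for other profiles?
5. **Realistic sizes.** How much of the improvement appears at $n/k=20$, as in the fly, or at $n/k=10^3$?

## References

1. A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. SODA*, 2017.
2. A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *Proc. STOC*, 2015.
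3. A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *Proc. SoCG*, 2016.
4. A. Andoni, I. Razenshteyn, and N. Shekel Nosatzki. LSH Forest: Practical algorithms made theoretical. In *Proc. SODA*, 2017.
5. K. C. Bittner, A. D. Milstein, C. Grienberger, S. Romani, and J. C. Magee. Behavioral time scale synaptic plasticity underlies CA1 place fields. *Science*, 357, 2017.
6. S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.
7. T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *Proc. STOC*, 2017.
8. M. Dabagia, C. H. Papadimitriou, and S. S. Vempala. Assemblies of neurons learn to classify well-separated distributions. In *Proc. COLT*, 2022.
9. S. Dasgupta, C. F. Stevens, and S. Navlakha. A neural algorithm for a fundamental computing problem. *Science*, 358, 2017.
10. S. Dasgupta and C. Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.
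11. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.
12. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.
13. R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.
14. M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9, 2007.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
16. R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Transactions on Computation Theory*, 6, 2014.
17. C. H. Papadimitriou and S. S. Vempala. Random projection in the brain and computation with assemblies of neurons. In *Proc. ITCS*, 2019.
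18. R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 1955.
19. C. K. Ryali, J. J. Hopfield, L. Grinberg, and D. Krotov. Bio-inspired hashing for unsupervised similarity search. In *Proc. ICML*, 2020.
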